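\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]

\title[Risk Underestimation: a Short Proof]{Compound Wishart Matrices and Risk Underestimation: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A theorem of Collins, McDonald and Saad states that, when a covariance matrix is estimated from weighted Gaussian observations, the squared ratio of the true to the predicted risk of the optimal portfolio is asymptotically deterministic. We give a short proof under the original hypothesis on the weights. In place of Weingarten calculus, it uses the Efron--Stein inequality and one elementary property of orthogonally invariant matrices, applied twice. The proof covers every limiting ratio $0<r<1$ of assets to observations. At $r=0$ the original statement is false, and we prove it with the optimal correction of the growth condition.
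\end{abstract}

\maketitle

\section{Introduction}

An investor who minimizes the variance of a portfolio with an estimated covariance matrix tends to predict too small a risk. The error persists in large samples when the number $n$ of assets is comparable to the number $T$ of observations. If the ratio between the two risks is nearly deterministic, the error can be removed by scaling.

For Gaussian returns and equally weighted observations, Pafka and Kondor \cite{PK} found the scaling factor $(1-n/T)^{-1/2}$. El Karoui \cite{K} treated elliptical and correlated observations, and identified the limit when the associated weights have a limiting distribution. In \cite[Theorem 3.1]{CMcS}, Collins, McDonald and Saad allow any positive definite weighting matrices $B_T$ whose normalized traces satisfy $(\tr B_T)^2\tr(B_T^{-2})=o(T)$. The weights need not be bounded above or below, nor have a limiting distribution. Their argument computes a variance from a formula of \cite{CMS}, which expresses the moments of an inverse compound Wishart matrix through double orthogonal Weingarten functions.

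Our proof of their theorem needs no such formula. Deleting one observation changes the inverse of a white compound Wishart matrix by an orthogonally invariant matrix of rank one. A fixed direction sees only a fraction of order $1/n$ of this change, and the Efron--Stein inequality then bounds the variance. The same invariance argument, applied to a high moment, bounds the size of the change. Avoiding the moment formula also repairs a gap, because the formula as quoted in \cite{CMcS} fails for general weights (Section \ref{sec:factor}).

Several ingredients have precedents. The Efron--Stein inequality with one observation deleted is applied to related quadratic forms by El Karoui \cite{K} and, for estimators with an added ridge term, by El Karoui and K\"osters \cite{KK}. The comparison with a Wishart matrix by discarding the smallest weights also goes back to \cite{K}. Testing the inverse of a Gaussian matrix on a random direction is an idea of Sankar, Spielman and Teng \cite{SST}. Estimates like Corollary \ref{cor:wishart} below are known, through the eigenvalue density \cite{CD} or through nets \cite{SKS}. Our contribution is to obtain both that estimate and the required variance bound from Proposition \ref{prop:inv}.

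Section \ref{sec:prelim} sets up the problem and states the two textbook facts used in the proof. Section \ref{sec:main} proves the theorem and then settles the boundary case $n/T\to0$. Section \ref{sec:appl} discusses particular weights and the value of the scaling factor.

\section{Preliminary}\label{sec:prelim}

\subsection{Notation}
We write $\Tr$ for the trace, $\tr$ for the trace divided by the dimension, and $\|\cdot\|$ for the operator norm. For symmetric matrices, $M\preceq N$ means that $N-M$ is positive semidefinite. Inversion reverses this order on positive definite matrices. A random matrix $M$ is \emph{orthogonally invariant} if $OMO^t$ has the law of $M$ for every orthogonal $O$. We put $(2k-1)!!=1\cdot3\cdots(2k-1)$.

\subsection{Definition of the Problem}
Let $Y$ be a $T\times n$ matrix of returns with independent $N(0,\Sigma)$ rows, where $\Sigma$ is positive definite. Let $B=B_T$ be a deterministic $T\times T$ weighting matrix. Following the standing convention of \cite[Section 2.5]{CMcS}, $B$ is symmetric positive definite. The estimator of $\Sigma$ is
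$$\widehat\Sigma=\frac{1}{\Tr B}\,Y^tBY .$$
Let $\mathbf 1$ be the vector of ones. The minimum of $w^t\Sigma w$ subject to $w^t\mathbf 1=1$ is $1/(\mathbf 1^t\Sigma^{-1}\mathbf 1)$. Its square root is the \emph{True} risk, and the same expression with $\widehat\Sigma$ gives the \emph{Predicted} risk. We study
$$Q=\frac{(\text{True risk})^2}{(\text{Predicted risk})^2}
=\frac{\mathbf 1^t\widehat\Sigma^{-1}\mathbf 1}{\mathbf 1^t\Sigma^{-1}\mathbf 1}.$$

\subsection{Compound Wishart matrices and their inverses}
The matrix $X=Y\Sigma^{-1/2}$ has independent $N(0,1)$ entries. Let $A=X^tBX$, and let $u$ be the unit vector in the direction of $\Sigma^{-1/2}\mathbf 1$. Let $b_1\ge\dots\ge b_T>0$ be the eigenvalues of $B$. Multiplying $X$ on the left by an orthogonal matrix preserves its law, so diagonalizing $B$ gives
\begin{equation}\label{eq:Q}
Q=\Tr(B)\,u^tA^{-1}u,\qquad A=\sum_{i=1}^Tb_i\,x_ix_i^t,
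\end{equation}
with $x_1,\dots,x_T$ independent $N(0,I_n)$ vectors.

A sum $W$ of $m\ge n$ distinct matrices $x_ix_i^t$ is a \emph{Wishart matrix with $m$ degrees of freedom}. It is orthogonally invariant and almost surely invertible, and
\begin{equation}\label{eq:chi}
1/(u^tW^{-1}u)\sim\chi^2_{m-n+1}
\end{equation}
\cite[Theorem 3.2.12]{Mu}. Indeed, for a coordinate vector $u$, the left side is the squared distance from one column of an $m\times n$ Gaussian matrix to the span of the others. Recall also that $E[(\chi^2_\nu)^{-k}]=1/((\nu-2)(\nu-4)\cdots(\nu-2k))$ for $\nu>2k$.

\subsection{The Efron--Stein inequality}
Let $Z,Z_1,\dots,Z_T$ be square integrable functions of independent variables $x_1,\dots,x_T$, where $Z_i$ does not depend on $x_i$. Then \cite[Theorem 3.1]{BLM}
\begin{equation}\label{eq:ES}
\Var(Z)\le\sum_{i=1}^TE[(Z-Z_i)^2].
\end{equation}

\section{Main Results}\label{sec:main}

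We begin with the property of invariant matrices on which the proof rests.

\begin{prop}\label{prop:inv}
Let $M$ be an orthogonally invariant positive semidefinite $n\times n$ matrix, $u$ a unit vector and $k\ge1$ an integer. Then
$$E[(u^tMu)^k]\ \ge\ \frac{(2k-1)!!}{n(n+2)\cdots(n+2k-2)}\;E\|M\|^k ,$$
with equality if $M$ has rank at most one.
\end{prop}

\begin{proof}
The left side is the same for all unit vectors, so we may replace $u$ by a uniform unit vector $\theta$ independent of $M$. If $v$ is a unit eigenvector for the largest eigenvalue of $M$, then $\theta^tM\theta\ge\|M\|(v^t\theta)^2$, with equality in rank at most one. Given $M$, the variable $v^t\theta$ has the law of the coordinate $\theta_1$. Writing $g\sim N(0,I_n)$ in polar coordinates gives $E\theta_1^{2k}=Eg_1^{2k}/E|g|^{2k}$, which is the stated fraction.
\end{proof}

\begin{coro}\label{cor:wishart}
If $W$ is a Wishart matrix with $m=n+2k$ degrees of freedom, then $E\|W^{-1}\|^k\le(8m/k^2)^k$.
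\end{coro}

\begin{proof}
By \eqref{eq:chi}, $E[(u^tW^{-1}u)^k]=1/(2k-1)!!$. Proposition \ref{prop:inv} therefore gives $E\|W^{-1}\|^k\le m^k/((2k-1)!!)^2$. Now use $(2k-1)!!\ge k!\ge(k/e)^k$ and $e^2<8$.
\end{proof}

We can now state the theorem of Collins, McDonald and Saad. Put
$$\kappa_T=(\tr B_T)^2\,\tr(B_T^{-2}).$$

\begin{theo}\label{thm:main}
Suppose that $\kappa_T=o(T)$. If $n,T\to\infty$ with $n/T\to r\in(0,1)$, then
\begin{equation}\label{eq:main}
Q-\Tr(B_T)\,E\big[\tr\big((X^tB_TX)^{-1}\big)\big]\longrightarrow0
\end{equation}
in $L^2$, and hence in probability.
\end{theo}

The theorem follows from a variance bound.

\begin{prop}\label{prop:var}
If $k=\lfloor(T-n)/3\rfloor\ge2$, then
$$\Var(Q)\le192\,\Big(\frac Tk\Big)^5\Big(\frac Tn\Big)^2\,\frac{\kappa_T}{T}.$$
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:var}]
Let $m=n+2k$ and $b=b_{m+1}$. Since $T-m\ge k$, at least $k$ weights are at most $b$, so
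$$b^{-2}\le\Tr(B^{-2})/k .$$
The matrix $A_i=A-b_ix_ix_i^t$ retains at least $m$ of the first $m+1$ terms of $A$ in \eqref{eq:Q}. Hence $A\succeq A_i\succeq bW_i$, where $W_i$ is a Wishart matrix with $m$ degrees of freedom. By Corollary \ref{cor:wishart} and Jensen's inequality,
\begin{equation}\label{eq:Ai}
E\|A_i^{-1}\|^2\le\big(E\|A_i^{-1}\|^k\big)^{2/k}\le\frac1{b^2}\Big(\frac{8T}{k^2}\Big)^2\le\frac{64\,T^2\Tr(B^{-2})}{k^5}.
\end{equation}
In particular $u^tA_i^{-1}u$ and $u^tA^{-1}u$ are square integrable. Now consider
\begin{equation}\label{eq:Di}
D_i=A_i^{-1}-A^{-1}=A_i^{-1}(b_ix_ix_i^t)A^{-1}.
\end{equation}
This matrix has rank at most one and satisfies $0\preceq D_i\preceq A_i^{-1}$. It is orthogonally invariant, because replacing every $x_j$ by $Ox_j$ turns it into $OD_iO^t$. Apply \eqref{eq:ES} with $Z_i=u^tA_i^{-1}u$, then the equality case of Proposition \ref{prop:inv} for the second moment, and then \eqref{eq:Ai}:
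\begin{equation}\label{eq:chain}
\begin{split}
\Var(u^tA^{-1}u)\le\sum_{i=1}^TE[(u^tD_iu)^2]
&=\frac{3}{n(n+2)}\sum_{i=1}^TE\|D_i\|^2\\
&\le\frac{3}{n^2}\cdot T\cdot\frac{64\,T^2\Tr(B^{-2})}{k^5}.
\end{split}
\end{equation}
Multiply by $(\Tr B)^2$ and use $(\Tr B)^2\Tr(B^{-2})=T^3\kappa_T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By invariance, $E[u^tA^{-1}u]$ is the same for all unit vectors $u$. Averaging over an orthonormal basis shows that it equals $E[\tr(A^{-1})]$. So the left side of \eqref{eq:main} is $Q-E[Q]$. Since $T/k\to3/(1-r)$ and $T/n\to1/r$, Proposition \ref{prop:var} gives $\Var(Q)=O(\kappa_T/T)\to0$.
\end{proof}

The statement in \cite{CMcS} is written for $r<1$, which formally includes $r=0$. The next proposition shows that this case has to be excluded: the statement fails along every sequence of dimensions with $n\to\infty$ and $n/T\to0$. The condition that works for all $0\le r<1$ is $\kappa_T=o(n)$. For $r>0$ it is the same as $\kappa_T=o(T)$.

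\begin{prop}\label{prop:zero}
Let $n,T\to\infty$ with $n/T\to0$.
\begin{enumerate}
\item[(i)] If $\kappa_T=o(n)$, then \eqref{eq:main} holds in $L^2$.
\item[(ii)] There are positive definite $B_T$ with $\kappa_T=O(n)$, and so $\kappa_T=o(T)$, for which no deterministic sequence $a_T$ satisfies $Q-a_T\to0$ in probability.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Keep the notation above. The numbers $h_i=b_ix_i^tA^{-1}x_i$ sum to $\Tr(AA^{-1})=n$. The matrix $A_i^{1/2}D_iA_i^{1/2}$ lies between $0$ and $I_n$, has rank at most one, and has trace $h_i$ by \eqref{eq:Di}. Thus $0\le h_i\le1$ and $\|D_i\|\le h_i\|A_i^{-1}\|$. It follows that
$$\sum_iE\|D_i\|^2\le n\,E\max_i\|A_i^{-1}\|^2\le n\Big(\sum_iE\|A_i^{-1}\|^k\Big)^{2/k}.$$
By \eqref{eq:Ai}, the middle factor $T$ in the last line of \eqref{eq:chain} can therefore be replaced by $nT^{2/k}$. This gives $\Var(Q)\le192\,T^{2/k}(T/k)^5\kappa_T/n\to0$.

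(ii) We use the following standard bound \cite[Corollary 5.35]{V}. With probability at least $1-2e^{-s^2/2}$, all singular values of an $N\times d$ standard Gaussian matrix, $N\ge d$, lie within $\sqrt d+s$ of $\sqrt N$.

Let $p=\lfloor n/2\rfloor$. Take $B$ diagonal, with its first $p$ entries equal to $1+T/\sqrt n$ and the others equal to $1$. Then $\tr B\sim\sqrt n/2$ and $\tr(B^{-2})\le1$, so $\kappa_T=O(n)$. If $G$ consists of the first $p$ rows of $X$, then
$$A/T=X^tX/T+G^tG/\sqrt n .$$
Apply the bound to $X$ and $G^t$ with $s=n^{1/4}$. On an event $\Omega_T$ of probability tending to one, $\|X^tX/T-I_n\|=o(1)$, and $G^tG/\sqrt n$ has rank $p$ with nonzero eigenvalues at least $\sqrt n/16$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $TA^{-1}$ and $\bar\lambda$ their mean. By Weyl's inequality, $p$ of them are $o(1)$ and the others are $1+o(1)$. Hence $|\lambda_j-\bar\lambda|\to1/2$, uniformly in $j$ and on $\Omega_T$.

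Let $g\sim N(0,I_n)$ be independent of $X$. By invariance, $Q$ has the law of
$$\tr(B)\sum_j\lambda_j\frac{g_j^2}{|g|^2}
=\tr(B)\,\bar\lambda+\frac{\sqrt n\,\tr B}{|g|^2}\cdot\frac1{\sqrt n}\sum_j(\lambda_j-\bar\lambda)(g_j^2-1).$$
Condition on $X$. The first term is then constant, and $\sqrt n\,\tr(B)/|g|^2\to1/2$ in probability. By Lyapunov's central limit theorem, the second term converges in law to $\xi\sim N(0,1/8)$, uniformly on $\Omega_T$. So, for any sequence $a_T$,
\[\limsup P(|Q-a_T|\le1)\le P(|\xi|\le1)<1.\qedhere\]
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Maximum Likelihood Estimator (MLE)}
For $B_T=I_T$ we have $\kappa_T=1$, and \eqref{eq:chi} gives $E[Q]=T/(T-n-1)$. Thus $Q\to1/(1-r)$ in probability for $0\le r<1$, in agreement with \cite{PK}.

\subsection{Exponentially Weighted Moving Average (EWMA)}
Let $b_i=\lambda^{i-1}$ with $\lambda=1-c/T$ for a fixed $c>0$. Then $\kappa_T\le(b_1/b_T)^2\to e^{2c}$. Hence $Q-E[Q]\to0$ for $0\le r<1$, with $\Var(Q)=O(1/n)$.

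\subsection{The value of the scaling factor}\label{sec:factor}
For first moments, the formula quoted in \cite[Theorem 2.1]{CMcS} reads
\begin{equation}\label{eq:closed}
E[\tr(A^{-1})]=\frac{\Tr(B^{-1})}{T(T-n-1)}.
\end{equation}
This holds when $B$ is a multiple of the identity, but not in general. Take $T=4n$ with $n\ge2$, and let half of the weights be $1$ and half be $1/10$. Then $A$ dominates a Wishart matrix with $2n$ degrees of freedom, so the left side of \eqref{eq:closed} is at most $1/(n-1)$. The right side is $11/(6n-2)$, which is larger.

In this example $\kappa_T$ is constant and $\limsup E[Q]\le11/5$, whereas \cite[Corollary 3.2]{CMcS}, which is deduced from \eqref{eq:closed}, would give $Q\to121/30$ in probability. The expectation in \eqref{eq:main} therefore cannot be replaced by this closed form. It depends only on $n$ and $B$, so it can be evaluated by simulation without knowledge of $\Sigma$.

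\section{Conclusion}
The concentration of the risk ratio follows from the Efron--Stein inequality, the chi-square law \eqref{eq:chi} and the moments of one coordinate of a random unit vector. For every $0\le r<1$ these give $\Var(Q)=O(\kappa_T/n)$. For $r>0$ this is the theorem of Collins, McDonald and Saad. For $r=0$ the resulting condition $\kappa_T=o(n)$ cannot be weakened to $\kappa_T=O(n)$.

\end{document}
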